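# Unit-Weight Voting Classifiers Must Trade Accuracy for Simplicity on a Linearly Separable Domain: Lower Bounds for Rules, Trees, and Constant-Depth Voters

Claude

*Autonomous unpublished manuscript*

## Abstract

A voting classifier is easiest to read when each of its rules votes $+1$ or $-1$. This restriction is known to make some *exact* representations exponentially large, but those results leave open that a small unit vote is always right on 99% of the examples. We show that it may be unable to reach 51%. For fixed $\varepsilon>0$ and all large $L$, we construct a balanced two-class domain over $n=O(L^3\log L)$ Boolean variables which a weighted vote of $n+1$ rules classifies perfectly. On this domain, every unit vote of at most $2^L$ conjunctive rules, of any length, has error at least $1/2-\varepsilon$. So does every unweighted forest of at most $2^L$ trees with at most $2^L$ leaves each. The bound is sharp on this domain up to a factor $n^2$, since repeating each rule according to its weight gives a perfect unit vote of at most $n^22^L$ rules. The same error bound holds for constant-depth circuits with $2^{n^\gamma}$ wires and $n^\gamma$ majority gates, for some $\gamma>0$ depending on the depth. The proofs rest on a form of Minsky–Papert symmetrization which approximately preserves the probability that a polynomial is nonnegative.

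## 1. Introduction

Voting methods combine many simple decisions into an accurate one (Breiman, 1996; Schapire, Freund, Bartlett, & Lee, 1998). The result is often hard to interpret, because there are many voters and because each carries a numerical coefficient. Nock (2002) asked whether voting classifiers can be made interpretable without giving up accuracy. His candidates were decision committees (Nock & Gascuel, 1995), which are unordered sets of conjunctive rules whose votes are added. His algorithm WIDC restricts the votes to $\{-1,0,+1\}$, so that a rule is simply for a class, against it, or neutral. He proved that finding a smallest consistent committee is $NP$-Hard, and found experimentally that small restricted committees are often accurate.

A question comes before any choice of algorithm. Suppose that a small committee with unrestricted votes is accurate. Does a reasonably small committee with unit votes and comparable accuracy *exist*? The new committee may use more rules, longer rules, and rules unrelated to the original ones. It may be fitted to the distribution of the examples, and it may make some errors. The same question applies to bagged trees and to any forest combined by an unweighted majority.

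There are reasons to hope for a positive answer. Under the uniform distribution, every linear threshold function is close to one with small integer weights (Servedio, 2007). Decision lists are the standard example of concepts that need huge weights (Beigel, 1994a), yet under *every* distribution they are approximated by unit committees of quasi-polynomial size. This follows from the random polynomials of Aspnes, Beigel, Furst, and Rudich (1994).

We prove that the answer is negative, even when the original committee is linear and the new one is only asked to beat a coin toss by a fixed amount.

## 2. Our Contribution

Our main result is an abrupt transition on an explicit linearly separable domain. A unit committee with $n^22^L$ rules can be perfect, whereas every unit committee with $2^L$ rules has accuracy close to $1/2$. Here $L$ can be of order $(n/\log n)^{1/3}$. The perfect committee just repeats each rule of the linear one according to its weight. So inventing new rules and accepting 49% error save at most a factor $n^2$ over plain repetition. For rules of length at most $d$, the lower bound becomes $2^{\Omega(n/(d^2\log n))}$, for $d$ up to order $(n/\log n)^{1/3}$. We also obtain lower bounds when the voters are arbitrary constant-depth circuits.

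The earlier lower bounds closest to ours concern exact representation. Håstad (1994) determined the weights needed by linear votes. Beigel (1994a) proved a $2^{\Omega(n/d^2)}$ bound on the weight of degree-$d$ representations of a decision list. The strongest bounds are due to Sherstov (2013, 2021), whose halfspaces require weight $2^{\Omega(n)}$ up to degree $\Omega(n)$. These theorems guarantee one misclassified observation, and the example of decision lists shows that such a theorem need not extend to constant error. Diakonikolas and Servedio (2013) give a distribution under which *linear* approximators with error about $1/n$ need exponential weights.

There are also general bounds on the accuracy of low-degree threshold functions. They come from dimension counting (Aspnes et al., 1994) or from average sensitivity, for which the Gotsman–Linial bound has recently been announced (OpenAI, 2026). These arguments ignore the weights, so they cannot apply directly to a target that has degree one. To our knowledge, no superpolynomial constant-error bound was known for unit committees against a linear target. Nor do we know of an earlier proof that some halfspace has no quasi-polynomial-size majority vote of constant-depth AND/OR/NOT circuits, even for exact computation.

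Several ingredients are borrowed. Our halfspace has the same general shape as Sherstov's (2021): a linear form modulo $m$, and a block of variables recording the quotient. Restricting a quadratic form to a large subspace extends the argument of Aspnes et al. (1994). We use the basis of Filmus (2016), and we evaluate symmetrized polynomials at fractional Hamming weights, as in Grigoriev (2001). Our packing argument adapts the foam constructions of Kindler, O'Donnell, Rao, and Wigderson (2008) and Alon and Klartag (2009). The new step is to encode a classifier's acceptance probability as the fraction of nonnegative eigenvalues of a low-degree matrix polynomial. This allows a perturbation much smaller than flipping one bit, which only very large weights can detect.

Section 3 gives definitions, Section 4 the lower bounds, and Section 5 the construction. Section 6 gives a general upper bound obtained from known techniques. The longer proofs are in the Appendix.

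## 3. Decision Committees

Observations are points $x\in\{0,1\}^n$, and there are two classes, $0$ and $1$. A *domain* is a pair of distributions $(\mu_0,\mu_1)$. An example is obtained by choosing a class $b$ uniformly and then drawing $x$ from $\mu_b$. Errors always refer to this distribution, so our lower bounds hold whatever the induction algorithm and the size of its learning sample.

A *decision committee* consists of a default class and rules $(t_i,v_i)$. Each $t_i$ is a monomial, that is, a possibly empty conjunction of literals, and $v_i\in\mathbb R$ is its vote. The *score* is
$$f(x)=\sum_i v_i\,t_i(x).$$
The committee predicts $1$ if $f(x)>0$, predicts $0$ if $f(x)<0$, and uses the default otherwise. Its *weight* is $\sum_i|v_i|$. Its *load* is $\max_x\sum_i|v_i|t_i(x)$, the largest total vote cast on one observation.

A committee is *linear* if each monomial has at most one literal. It is a *unit committee* if all votes are $\pm1$. We allow repeated monomials, so a committee with integer votes and weight $W$ is equivalent to a unit committee with $W$ rules. Two other models fit this framework.

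- A two-class committee with $s$ rules in Nock's class $\mathrm{DC}_{\{-1,0,+1\}}$ has net votes in $\{0,\pm1,\pm2\}$. It is equivalent to a unit committee with at most $2s$ rules.
- An unweighted vote of $T$ decision trees is a unit committee with one rule per leaf and load $T$.

We call a function $f$ *$\varepsilon$-blind* on a domain if, for all $\theta\in\mathbb R$ and $b\in\{0,1\}$,
$$\Pr_{\mu_b}[f\ge\theta]\;\le\;\Pr_{\mu_{1-b}}[f\ge\theta-\tfrac12]+\varepsilon. \tag{1}$$

If $f$ is integer-valued, (1) says that its distribution functions on the two classes differ by at most $\varepsilon$. Hence *thresholding an integer-valued $\varepsilon$-blind score gives error at least $(1-\varepsilon)/2$*. This holds for every threshold and default class, including a random default.

If $f$ is real-valued, (1) gives
$$\Pr_{\mu_1}[f\ge1]+\Pr_{\mu_0}[f\le-1]\le1+\varepsilon. \tag{2}$$

## 4. Small Unit Committees Can Be No Better than Chance

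### 4.1 The Rules Have Bounded Length

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/2$, and let $L,d,n$ be integers with*
$$L\ge1/\varepsilon,\qquad 1\le d\le16L,\qquad n\ge C\varepsilon^{-5}d^2L\log L.$$
*There is an explicit domain over $\{0,1\}^n$ such that:*

*(a) a linear committee with at most $n+1$ rules, integer votes, and weight at most $n^22^L$ has error zero;*

*(b) every real polynomial $f$ of degree at most $d$ with $|f|\le2^L$ on $\{0,1\}^n$ is $\varepsilon$-blind.*

**Proof:** See the Appendix. □

### 4.2 The Rules Have Arbitrary Length

**Theorem 2** *On the domain of Theorem 1 with $d=16L$, every committee with at most $4^L$ rules, of any length, and load at most $2^L$ has an $\varepsilon$-blind score. If its votes are integers, its error is at least $(1-\varepsilon)/2$.*

**Proof:** See the Appendix. □

Together with Theorem 1(a), this gives the transition between $2^L$ and $n^22^L$ unit rules.

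Theorem 2 also constrains real votes. Rescale any committee with at most $4^L$ rules to have load $2^L$, and apply (2). At most a fraction $(1+\varepsilon)/2$ of the examples are then classified correctly with margin at least $2^{-L}$ times the load. For a weighted vote of trees, this is the normalized margin of Schapire et al. (1998).

**Corollary 1** *Fix $0<\varepsilon\le1/2$. There is $c>0$ such that the following hold for all large $n$.*

*(a) Put $L=\lfloor c(n/\log n)^{1/3}\rfloor$. On some linearly separable domain over $\{0,1\}^n$, every unit committee with at most $2^L$ rules has error at least $(1-\varepsilon)/2$. So does every unweighted vote of at most $2^L$ trees with at most $2^L$ leaves each.*

*(b) Let $1\le d\le c(n/\log n)^{1/3}$. On some linearly separable domain over $\{0,1\}^n$, every unweighted vote of at most $2^{cn/(d^2\log n)}$ rules of length at most $d$, or trees of depth at most $d$, has error at least $(1-\varepsilon)/2$.*

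**Proof:** For small enough $c$, apply Theorem 2 for (a), and Theorem 1 with $L=\lceil cn/(d^2\log n)\rceil$ for (b). □

Every halfspace has an integer representation of weight $2^{O(n\log n)}$ (Muroga, 1971). For rules of constant length, the exponent in (b) is therefore optimal up to a factor $O(\log^2n)$.

### 4.3 The Voters Are Constant-Depth Circuits

One might try to compensate for unit votes with richer voters, such as DNF formulas or decision lists. The next result covers these, and also allows some intermediate majority votes. All gates other than NOT have unbounded fan-in.

**Theorem 3** *Fix $k\ge1$ and $0<\varepsilon\le1/2$. There is $\gamma>0$ such that the following holds for all large $n$ on the domain of Corollary 1(a). Every depth-$k$ circuit with at most $2^{n^\gamma}$ wires, made of AND, OR and NOT gates and at most $n^\gamma$ majority gates, has error at least $1/2-\varepsilon$.*

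**Proof:** See the Appendix. □

Some limit on the number of majority gates is necessary, since polynomially many simulate any weighted threshold gate exactly (Goldmann, Håstad, & Razborov, 1992).

## 5. Overview of the Construction

### 5.1 Building the Domain

Given $\varepsilon,L,d$ as in Theorem 1, put
$$\eta=\varepsilon/14,\qquad \Delta=\lceil d/\eta\rceil,\qquad D=2\Delta+d.$$
Let $p_1,\dots,p_r$ be the first $r$ odd primes, where $r$ is the least integer for which
$$m=p_1\cdots p_r\ge256\,D\,2^L.$$
Finally, put
$$N=\Big\lceil1200\,(D/\eta)^2\ln\Big(\sum_ip_i/\eta\Big)\Big\rceil,\qquad R=\sqrt{2rN\ln(4/\eta)},$$
$$J=\lceil2R+4D^{3/2}\rceil,\qquad h=\lceil J^2/\eta\rceil.$$

An observation has two parts.

- The first consists of *cells* $z_{ij}$, for $1\le i\le r$ and $1\le j\le N$. Cell $z_{ij}$ holds an integer of absolute value at most $(p_i-1)/2$, which we also regard as a residue modulo $p_i$. It is stored as the $k_i$-bit binary expansion of $z_{ij}+2^{k_i-1}$, where $k_i=\lceil\log_2p_i\rceil$.
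- The second is a vector $u\in\{0,1\}^{2h}$. For an integer $y$, *slice $y$* is the set of vectors with Hamming weight $|u|=h+y$. We write $\Pr_y$ and $\mathbb E_y$ for the uniform distribution on it.

Any remaining variables are fixed to $1$. Define
$$\ell(z)=\sum_{i,j}\frac{z_{ij}}{p_i},\qquad \sigma(z,u)=m\,\ell(z)-m\,(|u|-h). \tag{3}$$
The function $\sigma$ is affine in the Boolean variables and has integer coefficients.

To draw from $\mu_b$, first choose $z$ uniformly subject to $m\ell(z)\equiv b\pmod m$. By the Chinese remainder theorem, this prescribes $\sum_jz_{ij}$ modulo $p_i$ for each $i$, and nothing else. The number
$$y=\ell(z)-b/m \tag{4}$$
is an integer with $|y|\le rN/2+1\le h$. Then choose $u$ uniformly in slice $y$. By construction, $\sigma=b$ on the support of $\mu_b$.

The two classes differ in two ways: by the residues of the cell sums, and by the shift $1/m$ in (4). We treat the shift first.

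### 5.2 Symmetrizing the Sign of a Polynomial

For a Hermitian matrix $A$, let $\operatorname{pos}(A)$ be the fraction of its eigenvalues that are nonnegative. We write $A\preceq B$ when $B-A$ is positive semidefinite.

Classical symmetrization says that $\mathbb E_y[g]$ is a polynomial in $y$ of degree at most $\deg g$ (Minsky & Papert, 1969). This says little about a classifier that is allowed errors, since rare large values can determine the mean. The next lemma tracks the sign of $g$.

**Lemma 1** *Let $d\ge1$, $0<\eta\le1/4$, $\Delta=\lceil d/\eta\rceil$ and $D=2\Delta+d$. Let $J\ge D^{3/2}$ and $h\ge J^2/\eta$ be integers. There is a linear map $g\mapsto P_g$ from real polynomials of degree at most $d$ on $\{0,1\}^{2h}$ to real symmetric matrices whose entries are polynomials in $y$ of degree at most $D$, with the following properties.*

*(a) For every integer $|y|\le J$, the matrix $P_{\mathbf 1}(y)$ of the constant function $1$ is positive definite, and*
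$$\big|\operatorname{pos}(P_g(y))-\Pr\nolimits_y[g\ge0]\big|\le2\eta.$$

*(b) Suppose $|g|\le V$ on $\{0,1\}^{2h}$. For every integer $|y|\le J/2-D$ and real $|\tau|\le1/2$, with $\delta=16DV|\tau|$,*
$$P_{g-\delta}(y)\preceq P_g(y+\tau)\preceq P_{g+\delta}(y).$$

**Proof:** See the Appendix. □

Part (b) gives a meaning to changing the Hamming weight by a tiny fraction of a bit. Its effect is at most that of a small change of threshold.

### 5.3 Hiding All the Residues at Once

Let $G=\prod_{i=1}^r\mathbb Z_{p_i}^N$. For $a\in\prod_i\mathbb Z_{p_i}$, let $G_a$ be the set of $z\in G$ with $\sum_jz_{ij}=a_i$ for all $i$.

**Lemma 2** *Let $p_1,\dots,p_r$ be odd primes, $\rho\ge1$ an integer, $0<\eta\le1/4$, and $N\ge300(\rho/\eta)^2\ln(\sum_ip_i/\eta)$. Let $B$ map $G$ to Hermitian matrices of a fixed size, and suppose that $B$ is a sum of functions each depending on at most $\rho$ coordinates. Then for all $a,a'$,*
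$$\big|\mathbb E_{z\in G_a}\operatorname{pos}(B(z))-\mathbb E_{z\in G_{a'}}\operatorname{pos}(B(z))\big|\le4\eta.$$

**Proof:** See the Appendix. □

Changing the residues one at a time would add up $r$ errors. In Lemma 2, the primes affect $N$ only through a logarithm.

### 5.4 Combining the Two Steps

Call each cell, and each bit of $u$, a *site*.

**Lemma 3** *On the domain of Section 5.1, let $f$ be a sum of real functions each depending on at most $d$ sites, with $|f|\le2^L$ everywhere. Then $f$ is $10\eta$-blind.*

**Proof:** See the Appendix. □

The proof replaces $u$ by the matrix of Lemma 1, evaluated at $\ell(z)$ in place of $\ell(z)-b/m$. This gives a single low-degree matrix function of $z$ for both classes, to which Lemma 2 applies.

## 6. How Many Unit Rules Always Suffice

Repetition cannot remain nearly optimal for arbitrarily large weights. The next statement records the coefficient sizes in known constructions of probabilistic polynomials (Srinivasan, 2013; Alman & Williams, 2015). We claim no novelty for its method.

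**Theorem 4** *Take a committee with $s\ge2$ rules and real votes, any distribution on observations, and $0<\varepsilon\le1/2$. Some unit committee with at most $\exp(O(\sqrt s\,\log^4(s/\varepsilon)))$ rules disagrees with it with probability at most $\varepsilon$.*

**Proof:** See the Appendix. □

For any fixed error strictly between $0$ and $1/2$, the worst-case number of unit rules needed to replace $s$ weighted rules therefore lies between $2^{\tilde\Omega(s^{1/3})}$ and $2^{\tilde O(s^{1/2})}$.

## 7. Conclusion

Restricting a committee to unit votes can cost essentially all of its accuracy, even on a linearly separable domain. Longer rules, large trees and constant-depth voters do not help unless the classifier has size $2^{n^{\Omega(1)}}$. The obstruction lies in the representation and uses no complexity assumption.

Our domain is artificial and has a very small margin, so the result is consistent with the good behavior of WIDC on benchmark data. It shows that any guarantee of such behavior needs an assumption beyond the existence of a small accurate weighted committee. We have not determined the worst-case exponent, which lies between $1/3$ and $1/2$.

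# Appendix A

We use two standard facts. Both hold because the number of nonnegative eigenvalues of a Hermitian form is the largest dimension of a subspace on which it is nonnegative. In particular, $\operatorname{pos}$ does not depend on the basis.

- **(F1)** If $A\preceq B$, then $\operatorname{pos}(A)\le\operatorname{pos}(B)$.
- **(F2)** Restricting a Hermitian form to a subspace with at least a fraction $1-\delta$ of the dimension changes $\operatorname{pos}$ by at most $\delta$.

We also use Hoeffding's inequality. A sum of $k$ independent variables, each confined to an interval of length $w$, exceeds its mean by $t$ or more with probability at most $\exp(-2t^2/(kw^2))$.

### Proof of Theorem 1

We first count the variables. Since $1/\varepsilon\le L$ and $d\le16L$, we have $D=O(d/\varepsilon)=O(L^2)$. Minimality of $r$ gives $m\le256D2^Lp_r$ and $r=O(L)$. Chebyshev's estimate $p_r=O(r\log r)$ then gives $\log m=O(L)$. Since $m\ge r!$, it follows that $r=O(L/\log L)$ and $p_r=O(L)$.

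Consequently $N=O(\varepsilon^{-4}d^2\log L)$, and the cells occupy
$$N\sum_ik_i\le2N\log_2m=O(\varepsilon^{-4}d^2L\log L)$$
bits. Both $R^2$ and $D^3$ are $O(\varepsilon^{-4}d^2L\log L)$, so $h=O(\varepsilon^{-5}d^2L\log L)$. The construction fits in $n$ variables when $C$ is large enough.

The linear committee with score $\sigma$ and default class $0$ has error zero. Since $2^{k_i-1}<p_i$, every variable has a coefficient of absolute value at most $m$, and the constant term has absolute value at most $nm$. The weight is thus at most $2nm\le512Dp_r\cdot n2^L$. As $512Dp_r=O(dL/\varepsilon)$, this is at most $n^22^L$ when $C$ is large enough. This proves (a).

A monomial of degree at most $d$ depends on at most $d$ sites, so (b) follows from Lemma 3.

### Proof of Theorem 2

Call a rule *long* if it mentions more than $16L$ sites. It then mentions at least $8L$ cells or at least $8L$ bits of $u$. We claim that, under either $\mu_b$, a given long rule fires together with the event $|\ell(z)|\le R$ with probability at most $(2/3)^{8L}$.

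Suppose it mentions $8L$ cells. These cells are independent and uniform, because $8L<N$. Complementing the stored bits of a cell maps $z_{ij}$ to $-1-z_{ij}$, which pairs up all its values except $(p_i-1)/2$. Any literal on that cell therefore holds with probability at most $(p_i+1)/(2p_i)\le2/3$.

Suppose instead that it mentions $8L$ bits of $u$. Condition on a value of $z$ with $|\ell(z)|\le R$, so that $|y|\le R+1\le J/2$. Also $8L\le J/2$. Reveal these bits in turn. Each takes the required value with conditional probability at most $(h+J/2)/(2h-J/2)\le2/3$. This proves the claim.

By inequality (8) below, $|\ell(z)|>R$ has probability at most $\eta$. Since $L\ge1/\varepsilon\ge2$, some long rule fires with probability at most
$$\eta+4^L(2/3)^{8L}\le\eta+6^{-L}\le\eta+\frac1{14L}\le2\eta.$$

Delete the long rules. The remaining score is bounded in absolute value by the load, so it is $10\eta$-blind by Lemma 3. Restoring the long rules changes each probability in (1) by at most $2\eta$. The original score is therefore $14\eta$-blind, and $14\eta=\varepsilon$.

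### Proof of Theorem 3

Beigel (1994b) proved the following for $M\ge\log_2 n$. A constant-depth AND/OR/NOT circuit of size $2^M$, augmented with $M$ majority gates, is equivalent to a constant-depth circuit of size $2^{M^{O(1)}}$ whose only majority gate is the output. The constants depend only on the original depth. We may thus assume this form, with $S=2^{n^{O(\gamma)}}$ wires and depth $k'$ depending only on $k$.

We use the random polynomials of Aspnes et al. (1994). Replace an OR of $g_1,\dots,g_s$ by
$$1-\prod_{l=1}^q\Big(1-\sum_{j\in I_l}g_j\Big).$$
The sets $I_l$ are independent random subsets, with $O(\log(S/\varepsilon))$ of them at each density $1,\frac12,\frac14,\dots,2^{-\lceil\log_2S\rceil}$. Thus $q=O(\log^2(S/\varepsilon))$. The polynomial is $0$ when all inputs are $0$. Otherwise, with probability at least $1-\varepsilon/(2S)$, some set contains exactly one true input and the polynomial is $1$. Replace NOT $g$ by $1-g$, and treat AND by De Morgan's law.

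Each layer multiplies the degree by at most $q$. If the sum of the absolute coefficients is at most $K\geq1$ before a layer, it is $(SK)^{O(q)}$ afterwards. Summing over the inputs of the output gate gives an integer polynomial $f$ for which both $\deg f$ and $\log_2\max|f|$ are at most $(\log(S/\varepsilon))^{O(k')}$. For small enough $\gamma$ and large $n$, both are at most $L$.

By averaging, some choice of the sets makes $f$ equal to the number of true inputs of the output gate on all but an $\varepsilon/2$ fraction of the examples. By Theorem 1(b), every threshold of $f$ has error at least $(1-\varepsilon)/2$. The circuit therefore has error at least $1/2-\varepsilon$.

### Proof of Theorem 4

Regard the $s$ monomials as Boolean variables $t_1,\dots,t_s$. The committee is a linear threshold function of $t$. Let the *norm* of a polynomial in $t$ be the sum of its absolute coefficients. Products of monomials are monomials, so an integer polynomial of norm $K$ gives a unit committee with at most $K$ rules. By averaging, it suffices to find a random integer polynomial of the stated norm which has the right sign at each fixed $t$ with probability at least $1-\varepsilon$.

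Every linear threshold function of $s$ variables has a depth-two majority circuit of size $s^{O(1)}$ (Goldmann et al., 1992). Each bottom gate depends on a linear form with integer coefficients of absolute value $s^{O(1)}$. Split these coefficients by sign and binary digit. The gate becomes a function of $O(\log s)$ counts $\sum_{i\in I}t_i$. Hence it is a sum of $s^{O(\log s)}$ products of $O(\log s)$ indicators of events $\sum_{i\in I}t_i=a$. Only $s^{O(1)}$ sets $I$ occur. Let $\delta$ be $\varepsilon$ divided by their number.

Fix such a set $I_0=I$, and put
$$\kappa=\lceil\log_2(2s/\delta)\rceil,\qquad H=\big\lceil\sqrt{2s\ln(4\kappa/\delta)}\,\big\rceil.$$
Obtain $I_{l+1}$ by keeping each element of $I_l$ independently with probability $1/2$. Let $X_l=\sum_{i\in I_l}t_i$ and $Y_l=X_l-2X_{l+1}$. With probability at least $1-\delta$, we have $X_\kappa=0$ and $|Y_l|\le H$ for all $l<\kappa$. In that case $X_0=\sum_{l<\kappa}2^lY_l$.

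For integers $Y,a\in[-H,H]$, the indicator of $Y=a$ equals
$$\binom{H+Y}{H+a}\binom{H-Y}{H-a}.$$
With $Y=Y_l$, this is a polynomial in $t$ of degree at most $2H$. On the cube it takes integer values of absolute value at most $(s+3H)^{2H}$. By Möbius inversion, its multilinear form has integer coefficients and norm $(s+H)^{O(H)}$.

Multiply these indicators over $l$, and sum over the sequences giving a prescribed value of $X_0$. This yields polynomials of norm $(s+H)^{O(H\kappa)}$ for all the indicators of $X_0$, simultaneously correct with probability at least $1-\delta$. Substitute them into the bottom gates, and take the score of the top gate, shifted and doubled so that it is an odd integer. The logarithm of the resulting norm is
$$O\big(H\kappa\log(s+H)\log s\big)=O\big(\sqrt s\log^4(s/\varepsilon)\big).$$

### Proof of Lemma 1

**The basis.** We use the following result of Filmus (2016, Theorems 3.1 and 3.2 of the arXiv version). For $0\le j\le h$, there is a set $\Phi_j$ of $\binom{2h}j-\binom{2h}{j-1}$ polynomials of degree $j$ in $u$. Under every permutation-invariant distribution, distinct members of $\bigcup_j\Phi_j$ are orthogonal, and each $\phi\in\Phi_j$ satisfies
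$$\mathbb E[\phi^2]=c_\phi\,\mathbb E\Big[\prod_{i=1}^j(u_{2i-1}-u_{2i})^2\Big],$$
where $c_\phi>0$ does not depend on the distribution.

On a slice, the last expectation is the probability that each of $j$ given pairs contains exactly one $1$. After rescaling each $\phi$ by a constant, we therefore have, for all integers $|y|\le h$,
$$\mathbb E_y[\phi^2]=w_j(y):=\prod_{i=0}^{j-1}\big((h-i)^2-y^2\big). \tag{5}$$

Take $\phi\in\Phi_j$ and $\phi'\in\Phi_{j'}$ with $j\ge j'$. By classical symmetrization, $\mathbb E_y[\phi g\phi']$ agrees on the integers $|y|\le h$ with a unique polynomial of degree at most $\min(2h,j+j'+d)$. This polynomial depends linearly on $g$. By (5), $\phi$ vanishes on the slices indexed by the $2j$ distinct roots of $w_j$. Hence the polynomial is divisible by $w_j$. In particular, it is zero when $j-j'>d$.

**The matrix.** For an offset $o\in\{0,\dots,\Delta+d-1\}$, keep the degrees $j\le h-J$ with $(j+o)\bmod(\Delta+d)<\Delta$. There are $\binom{2h}{h-J}$ basis elements of degree at most $h-J$. Some offset keeps at least a fraction $\Delta/(\Delta+d)\ge1-\eta$ of them, and we fix such an offset. The kept degrees form runs of at most $\Delta$ consecutive integers. Degrees in different runs differ by more than $d$.

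Index the rows and columns of $P_g$ by the kept elements. If the degrees of $\phi$ and $\phi'$ lie in the same run, with least degree $j_0$, define
$$P_g(y)_{\phi,\phi'}=\frac{\mathbb E_y[\phi g\phi']}{w_{j_0}(y)}.$$
Since $w_{j_0}$ divides $w_j$, this is a polynomial. Its degree is at most $j+j'+d-2j_0\le D$. Entries between different runs are defined to be zero.

**Part (a).** Let $|y|\le J$ be an integer. Then $w_j(y)>0$ for every kept $j$. Given a real vector $\alpha$, put $\psi_\alpha=\sum_\phi\alpha_\phi\phi/\sqrt{w_{j_0}(y)}$, where $j_0$ refers to the run of $\phi$. By orthogonality, $\alpha\mapsto\psi_\alpha$ is an injection into the functions on slice $y$. Terms from different runs contribute zero, so
$$\alpha^{\mathsf T}P_g(y)\alpha=\mathbb E_y[g\,\psi_\alpha^2]. \tag{6}$$

In particular, $P_{\mathbf 1}(y)$ is positive definite. Equation (6) also shows that $P_g(y)$ is the restriction to a subspace of the form $\psi\mapsto\mathbb E_y[g\psi^2]$. That form is diagonal in the basis of point indicators, so its value of $\operatorname{pos}$ is $\Pr_y[g\ge0]$. The slice has at most $\binom{2h}h$ points, and
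$$\binom{2h}{h-J}\Big/\binom{2h}h=\prod_{i=1}^J\Big(1-\frac{2i-1}{h+i}\Big)\ge1-\frac{J^2}h\ge1-\eta.$$
The subspace thus has at least a fraction $1-2\eta$ of the dimension, and (F2) gives (a).

**Part (b).** Fix $\alpha$, and define the polynomials $Q(y)=\alpha^{\mathsf T}P_g(y)\alpha$ and $U(y)=\alpha^{\mathsf T}P_{\mathbf 1}(y)\alpha$. By (6), $|Q|\le VU$ at the integers of $[-J,J]$.

The matrix $P_{\mathbf 1}$ is diagonal. Each diagonal entry is a product of fewer than $\Delta$ factors $a^2-y^2$ with $a>J$. On $[-J/2,J/2]$, its logarithmic derivative has absolute value at most $4\Delta/(3J)\le D^{-1/2}$. For our integer $y$ and all integers $|k|\le D$, it follows that $U(y+k)\le U(y)e^{|k|/\sqrt D}$. Therefore
$$|Q(y+k)-Q(y)|\le2V\,U(y)\,e^{|k|/\sqrt D}.$$

Let $\lambda_k$ be the Lagrange interpolation polynomials for the nodes $-D,\dots,D$. For $k\ne0$ and $|\tau|\le1/2$,
$$|\lambda_k(\tau)|=\frac{|\tau|}{|\tau-k|}\cdot\frac{\prod_{i=1}^D(i^2-\tau^2)}{(D+k)!\,(D-k)!}\le2|\tau|\prod_{i=1}^{|k|}\Big(1-\frac{2i-1}{D+i}\Big)\le2|\tau|e^{-k^2/(2D)}.$$
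Since $|k|/\sqrt D-k^2/(2D)\le1/2$, interpolation gives
$$|Q(y+\tau)-Q(y)|\le\sum_{k\ne0}|\lambda_k(\tau)|\,|Q(y+k)-Q(y)|\le8\sqrt e\,DV|\tau|\,U(y)\le\delta\,U(y).$$
This holds for every $\alpha$. By linearity, $P_{g\pm\delta}=P_g\pm\delta P_{\mathbf 1}$, and (b) follows.

### Proof of Lemma 2

Let $\Lambda\subseteq G$ consist of the vectors that are constant on each of the $r$ blocks. It has $m=\prod_ip_i$ elements. Call $F\subseteq G$ *separated* if the Hamming distance between $\xi$ and $\xi'+\lambda$ exceeds $\rho$ for all $\xi,\xi'\in F$ and all nonzero $\lambda\in\Lambda$. For such a set, $|F+\Lambda|=m|F|$. The first three steps construct a separated set with
$$|F|\ge(1-2\eta)\,|G|/m. \tag{7}$$

**Step 1: a separated set of large biased measure.** Let $\chi_i$ be the Legendre symbol modulo $p_i$. Recall that $\sum_v\chi_i(v)=0$, and that $\sum_v\chi_i(v)\chi_i(v+q)=-1$ for $q\ne0$. Put $\beta=\eta/(3\rho)$, and define
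$$\nu(\xi)=\prod_{i,j}\frac{1+\beta\chi_i(\xi_{ij})}{p_i},\qquad S_i(\xi)=\sum_j\chi_i(\xi_{ij}).$$
Then $\nu$ is a product distribution on $G$.

For $q\neq0$, the variable $\chi_i(\xi_{ij})-\chi_i(\xi_{ij}+q)$ lies in $[-2,2]$ and has mean $\beta$ under $\nu$. Its sum over $j$ therefore exceeds $\beta N/2\ge2\rho$, except with probability at most $e^{-\beta^2N/32}\le\eta/\sum_ip_i$. Let $A$ be the set on which this sum exceeds $2\rho$ for all $i$ and all $q\ne0$. A union bound gives $\nu(A)\ge1-\eta$.

Suppose that $\xi,\xi'\in A$, that $\lambda\in\Lambda$ is nonzero on block $i$, and that $\xi$ is within distance $\rho$ of $\xi'+\lambda$. Changing one coordinate changes $S_i$ by at most $2$, so
$$\begin{aligned}4\rho&<[S_i(\xi)-S_i(\xi-\lambda)]+[S_i(\xi')-S_i(\xi'+\lambda)]\\&=[S_i(\xi)-S_i(\xi'+\lambda)]+[S_i(\xi')-S_i(\xi-\lambda)]\le4\rho.\end{aligned}$$
This is a contradiction, so $A$ is separated.

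**Step 2: a subset with a small boundary.** Write $X^+$ for the set of points within distance $\rho$ of $X$. For $t>0$, let $A_t=\{\xi\in A:\nu(\xi)>t\}$. Changing $\rho$ coordinates changes $\nu$ by a factor of at most $((1+\beta)/(1-\beta))^\rho\le e^\eta$. Thus $A_t^+\subseteq\{\xi:e^\eta\nu(\xi)>t\}$, and
$$\int_0^\infty|A_t|\,dt=\nu(A)\ge1-\eta,\qquad\int_0^\infty|A_t^+|\,dt\le e^\eta.$$
Some nonempty $T=A_t$ consequently satisfies $|T|\ge(1-\eta)e^{-\eta}|T^+|\ge(1-2\eta)|T^+|$. It is separated because $A$ is.

**Step 3: packing translates.** Draw $g_1,g_2,\dots$ independently and uniformly from $G$, and let
$$F=\bigcup_{k\ge1}\Big[(T+g_k)\setminus\bigcup_{l<k}(T^++\Lambda+g_l)\Big].$$
This set is separated. Two points from the same piece lie in one translate of $T$. A point from a later piece is at distance greater than $\rho$ from every $\Lambda$-translate of an earlier piece.

Fix $\xi\in G$, and consider the first $k$ with $\xi\in T^++\Lambda+g_k$, which exists almost surely. If moreover $\xi\in T+\Lambda+g_k$, then $\xi\in F+\Lambda$. This happens with probability
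$$\frac{|T+\Lambda|}{|T^++\Lambda|}\ge\frac{m|T|}{m|T^+|}\ge1-2\eta.$$
So some outcome has $m|F|=|F+\Lambda|\ge(1-2\eta)|G|$, which is (7).

**Step 4: a common restriction.** The characters of $G$ are
$$\psi_\xi(z)=\exp\Big(2\pi\sqrt{-1}\sum_{i,j}\xi_{ij}z_{ij}/p_i\Big).$$
The mean of $\psi_\xi$ over $G_a$ is zero unless $\xi\in\Lambda$. Hence the characters indexed by $F$ are orthonormal on every $G_a$.

Write $B=\sum_\omega\widehat B(\omega)\psi_\omega$. By assumption, $\widehat B(\omega)=0$ when $\omega$ has more than $\rho$ nonzero coordinates. For $\xi,\xi'\in F$,
$$\mathbb E_{G_a}\big[\overline{\psi_\xi}\,B\,\psi_{\xi'}\big]=\sum_{\lambda\in\Lambda}\widehat B(\xi-\xi'+\lambda)\,\mathbb E_{G_a}[\psi_\lambda]=\widehat B(\xi-\xi'),$$
because $F$ is separated. The right-hand side does not depend on $a$.

Now consider the form $\Psi\mapsto\mathbb E_{G_a}[\Psi^*B\Psi]$ on vector-valued functions on $G_a$. It is block diagonal, so its value of $\operatorname{pos}$ is $\mathbb E_{G_a}\operatorname{pos}(B(z))$. Restrict it to the functions $\sum_{\xi\in F}\psi_\xi\alpha_\xi$ with vector coefficients $\alpha_\xi$. Since $|G_a|=|G|/m$, inequality (7) shows that this subspace has at least a fraction $1-2\eta$ of the dimension.

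The restricted form has the same matrix $(\widehat B(\xi-\xi'))_{\xi,\xi'\in F}$ for every $a$. By (F2), both expectations in the lemma are within $2\eta$ of its value of $\operatorname{pos}$.

### Proof of Lemma 3

Split $\ell(z)$ into the terms with $j\le N/2$ and those with $j>N/2$. Under either $\mu_b$, each part is a sum of at most $rN$ independent centered variables in $[-1/2,1/2]$. Hoeffding's inequality gives
$$\Pr_{\mu_b}\big[|\ell(z)|>R\big]\le4e^{-R^2/(2rN)}=\eta. \tag{8}$$

Inequality (1) is trivial when $|\theta|>2^L$, so assume $|\theta|\le2^L$. Put
$$g_z(u)=f(z,u)-\theta+\tfrac14,\qquad B(z)=P_{g_z}(\ell(z)).$$
Each $g_z$ has degree at most $d$ in $u$ and satisfies $|g_z|\le2^{L+2}$. The function $B$ is defined on all of $G$, with no reference to the class.

We check that Lemma 2 applies to $B$. The function $g_z(u)$ is a sum of products, each consisting of a function of at most $d$ cells and a monomial in $u$ of degree at most $d$. The map $g\mapsto P_g$ is linear, the entries of $P_g$ have degree at most $D$, and $\ell$ is a sum of functions of single cells. So $B$ is a sum of functions of at most $d+D\le2D$ cells. Lemma 2 with $\rho=2D$ gives
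$$\big|\mathbb E_{\mu_0}\operatorname{pos}(B(z))-\mathbb E_{\mu_1}\operatorname{pos}(B(z))\big|\le4\eta. \tag{9}$$

Next fix $b$, and a value of $z$ in the support of $\mu_b$ with $|\ell(z)|\le R$. The integer $y=\ell(z)-b/m$ satisfies $|y|\le R+1\le J/2-D$. Apply Lemma 1(b) with $\tau=b/m$ and $V=2^{L+2}$. The choice of $m$ gives $\delta\le1/4$. Since $P_{\mathbf 1}(y)$ is positive definite,
$$P_{g_z-1/4}(y)\preceq B(z)\preceq P_{g_z+1/4}(y).$$
By (F1) and Lemma 1(a),
$$\Pr\nolimits_y[f(z,u)\ge\theta]-2\eta\le\operatorname{pos}(B(z))\le\Pr\nolimits_y[f(z,u)\ge\theta-\tfrac12]+2\eta.$$
Averaging over $z$ and using (8), we obtain
$$\Pr_{\mu_b}[f\ge\theta]-3\eta\le\mathbb E_{\mu_b}\operatorname{pos}(B(z))\le\Pr_{\mu_b}[f\ge\theta-\tfrac12]+3\eta.$$
Combine the left inequality for class $b$, inequality (9), and the right inequality for class $1-b$. This gives (1) with $10\eta$ in place of $\varepsilon$.

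## References

Alman, J., & Williams, R. (2015). Probabilistic polynomials and Hamming nearest neighbors. In *Proceedings of FOCS*.

Alon, N., & Klartag, B. (2009). Economical toric spines via Cheeger's inequality. *Journal of Topology and Analysis*, 1.

Aspnes, J., Beigel, R., Furst, M., & Rudich, S. (1994). The expressive power of voting polynomials. *Combinatorica*, 14.

Beigel, R. (1994a). Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 4.

Beigel, R. (1994b). When do extra majority gates help? Polylog($n$) majority gates are equivalent to one. *Computational Complexity*, 4.

Breiman, L. (1996). Bagging predictors. *Machine Learning*, 24.

Diakonikolas, I., & Servedio, R. A. (2013). Improved approximation of linear threshold functions. *Computational Complexity*, 22.

Filmus, Y. (2016). An orthogonal basis for functions over a slice of the Boolean hypercube. *Electronic Journal of Combinatorics*, 23. arXiv:1406.0142.

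Goldmann, M., Håstad, J., & Razborov, A. (1992). Majority gates vs. general weighted threshold gates. *Computational Complexity*, 2.

Grigoriev, D. (2001). Complexity of Positivstellensatz proofs for the knapsack. *Computational Complexity*, 10.

Håstad, J. (1994). On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics*, 7.

Kindler, G., O'Donnell, R., Rao, A., & Wigderson, A. (2008). Spherical cubes and rounding in high dimensions. In *Proceedings of FOCS*.

Minsky, M., & Papert, S. (1969). *Perceptrons*. MIT Press.

Muroga, S. (1971). *Threshold Logic and Its Applications*. Wiley.

Nock, R. (2002). Inducing interpretable voting classifiers without trading accuracy for simplicity: Theoretical results, approximation algorithms, and experiments. *Journal of Artificial Intelligence Research*, 17.

Nock, R., & Gascuel, O. (1995). On learning decision committees. In *Proceedings of ICML*.

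OpenAI (2026). Average sensitivity of polynomial threshold functions. Preprint, github.com/openai/math.

Schapire, R. E., Freund, Y., Bartlett, P., & Lee, W. S. (1998). Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26.

Servedio, R. A. (2007). Every linear threshold function has a low-weight approximator. *Computational Complexity*, 16.

Sherstov, A. A. (2013). Optimal bounds for sign-representing the intersection of two halfspaces by polynomials. *Combinatorica*, 33.

Sherstov, A. A. (2021). The hardest halfspace. *Computational Complexity*, 30. arXiv:1902.01765.

Srinivasan, S. (2013). On improved degree lower bounds for polynomial approximation. In *Proceedings of FSTTCS*.
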